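# Empirical likelihood posteriors hide at most half of a moment violation: guarantees for arbitrary priors and parameter spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the true moments at a parameter drawn from an empirical likelihood (EL) posterior, without assuming identification, uniform convergence, or anything about the prior. Suppose that third moments are bounded and that the draw passes three checks on the sample. We show that a small sample moment $\bar g$ then confines the population moment, to first order, to the ellipsoid whose diameter joins $\bar g$ to $2\bar g$. The sampling error has the same order as for a parameter fixed in advance, and every point of the ellipsoid is attained in some model. Thus the posterior can conceal at most half of a moment violation, however flexible the model is. For classification we obtain an explicit finite sample interval for the risk of the sampled action, with no regularity conditions. It implies that, on average over risk targets, the prior affects risk control at the square of the usual rate. The factor two law is also proved for quadratic quasi-posteriors with infinitely many bounded moments.

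*Key words:* Bayesian empirical likelihood, moment condition, overfitting, partial identification, risk control, exchangeable pair

## 1 Introduction

A classification rule is often chosen and assessed on the same data. Let $\theta$ index the rule, let $\rho(W,\theta)\in\{0,1\}$ be its loss on an observation $W=(Y,X)$, and let $R(\theta)$ and $\hat R(\theta)$ be its true and empirical risks. Liao and Jiang (2011a) regard $E[\rho(W,\theta)-r]=0$ as a moment condition, and combine its empirical likelihood with a prior on $(\theta,r)$. They use the resulting *EL-posterior* to find actions that meet a risk target and to describe the risk of a chosen action. They prove that it concentrates near the curve $r=R(\theta)$ if $\hat R$ converges uniformly to $R$ and the prior charges neighborhoods of that curve.

Conditions of these two kinds underlie most of the theory of posteriors built from a moment condition $Eg(W,\beta)=0$. In flexible models, uniform convergence fails, and the prior mass of the good parameters is unknown and may be extremely small. This raises two questions. (i) If a posterior draw nearly satisfies the moment condition in the sample, must it nearly satisfy it in the population? (ii) If so, how much of the violation can the posterior hide?

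For the maximum EL estimator the first answer is no, since a rich model can make the sample moments vanish while the population moments do not. We show that a posterior draw behaves differently. Write $\bar g(\beta)$ and $m(\beta)$ for the sample and population moments, and let $d$ be their dimension. For draws that pass certain checks on the sample, and in the norm defined by the sample covariance,

$$\|\bar g(\beta)\|\le \|m(\beta)\|\le 2\,\|\bar g(\beta)\| \tag{1.1}$$

to first order, apart from an error of order $\sqrt{d/n}$. Three features distinguish this result.

A. Nothing is assumed about the parameter space or the prior. Both may change arbitrarily with $n$, and the model may be unidentified or misspecified.

B. The bound is read from the draw itself, and both constants in (1.1) are best possible. We also determine the exact first order set of possible values of the vector $m(\beta)$.

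C. The proof never estimates the normalizing constant of the posterior. It removes that constant by a symmetry.

Section 2 sets up the problem and relates these features to earlier work. Section 3 contains the main theorem and its counterpart for classification risk. Section 4 treats infinitely many moment conditions. Section 5 gives an example that establishes sharpness, and Section 6 concludes. The longer proofs are in the Appendix.

## 2 Draws from the Empirical Likelihood Posterior

### 2.1 Construction and notation

Let $D=(W_1,\dots,W_n)$ be i.i.d. with law $P$ and empirical distribution $P_n$. We write $Pf=\int f\,dP$. The parameter $\beta$ ranges over an arbitrary measurable space with a prior probability $\pi$, and all functions are jointly measurable. For a moment function $g(W,\beta)\in\mathbb R^d$, put $m(\beta)=Pg(\cdot,\beta)$ and $\bar g(\beta)=P_ng(\cdot,\beta)$. The EL ratio (Owen 1990) is

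$$L(\beta,D)=\sup\Big\{\prod_{i=1}^n np_i:\ p_i\ge0,\ \sum_i p_i=1,\ \sum_i p_i\,g(W_i,\beta)=0\Big\},$$

with $\sup\emptyset=0$. The EL-posterior is

$$P_{EL}(d\beta|D)=\frac{L(\beta,D)\,\pi(d\beta)}{Z(D)},\qquad Z(D)=\int L(\beta,D)\,\pi(d\beta).$$

We denote by $\mathbb P$ the joint law of $D$ and one posterior draw $\beta$. If $Z(D)=0$, no draw is made and no event concerning the draw occurs. By Markov's inequality, an event of $\mathbb P$-probability at most $\alpha$ has posterior probability at most $\sqrt\alpha$, except on data sets of probability at most $\sqrt\alpha$.

One may also wish to evaluate statistics $h(W,\beta)$ that do not enter the likelihood, such as a second loss function. Let $f=(g^T,h^T)^T\in\mathbb R^p$, where $h$ may be absent. Let $\hat\Sigma$ be the covariance matrix of $f$ under $P_n$, and let $\hat\Sigma_g$ be its block corresponding to $g$. Suppressing $\beta$, define

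$$\gamma=Pf-P_nf,\qquad \mu=\begin{pmatrix}\hat\Sigma_g^{-1}\bar g\\0\end{pmatrix},\qquad b=\hat\Sigma\mu,\qquad \|u\|^2=u^T\hat\Sigma^{-1}u .$$

The vector $\gamma$ is the unknown error of the sample averages. The vector $b$ is observable. Its first $d$ coordinates equal $\bar g$, and $n\|b\|^2=n\bar g^T\hat\Sigma_g^{-1}\bar g$ is the usual quadratic approximation to $-2\log L$. The Euclidean norm is written $|u|$.

### 2.2 Three features of the results

#### 2.2.1 No uniform convergence and no prior mass

Chernozhukov and Hong (2003) and Chib, Shin and Simoni (2018) study moment based posteriors under point identification. Liao and Jiang (2010) and Chen, Christensen and Tamer (2018) allow partial identification, and Andrews and Mikusheva (2022) allow weak identification. Liao and Jiang (2011b) and Kato (2013) handle infinite dimensional parameters through sieves. These analyses control the sample criterion uniformly over the relevant parameters.

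PAC-Bayesian bounds (McAllester 1999) replace uniformity by a divergence from the prior. That divergence is controlled by a prior mass condition, as in Chérief-Abdellatif and Alquier (2020), or through the normalizing constant, as in Maurer (2025) and Maurer, Mirzaei and Pontil (2026). The shell bounds of Langford and McAllester (2004) and the localized bounds of Catoni (2007) refine this approach using the distribution of the training error over the model. Our bounds involve none of these quantities.

#### 2.2.2 A bound that is read from the draw

The closest earlier results concern the Gibbs posterior, proportional to $\exp\{-\lambda\sum_i\rho(W_i,\theta)\}\pi(d\theta)$. For a bounded loss, its generalization gap can be bounded in terms of $\lambda$ and $n$ alone (Lever, Laviolette and Shawe-Taylor 2013; Dziugaite and Roy 2018). Aminian et al. (2021) express the expected gap as a symmetrized Kullback-Leibler information. These results concern an additive loss with fixed $\lambda$, and the bounds are informative when $\lambda$ is small.

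In EL the role of $\lambda$ is played by a Lagrange multiplier, which depends on the data and need not be bounded over the parameter space. We show that only its value at the draw matters. To our knowledge, no earlier result bounds the true moments at an EL-posterior draw for all priors and parameter spaces, even with an unspecified constant in place of two.

#### 2.2.3 Cancelling the normalizing constant

We compare $D$ with a copy $D'$ in which a fraction of the observations has been resampled. If a bad event has probability $q$, it occurs for both data sets with probability at least $q^2$. By symmetry, $Z(D')\le Z(D)$ on at least half of those occasions. This inequality is all that we need to know about $Z$.

Exchangeable pairs go back to Stein (1986), and the positive correlation of an event with its resampled version is standard. The use of an auxiliary data set to cancel an intractable constant recalls the exchange algorithm of Murray, Ghahramani and MacKay (2006).

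## 3 Main Results

Our only assumption on the population is that, for some $\kappa\ge2$,

$$P|v^Tf(\cdot,\beta)|^3\le\kappa\quad\text{for all }\beta\text{ and all unit vectors }v. \tag{3.1}$$

We call a draw $\beta$ *regular* if it passes the following checks.

(R1) $P_n|v^Tf(\cdot,\beta)|^3\le\kappa$ for all unit vectors $v$.

(R2) The smallest eigenvalue of $\hat\Sigma$ is at least $1/\kappa$.

(R3) $L(\beta,D)>0$, and the maximizing weights satisfy $np_i\le\kappa$ for all $i$.

**Theorem 3.1.** *For every $\kappa\ge 2$ and $\epsilon,\alpha\in(0,1)$ there is a constant $C=C(\kappa,\epsilon,\alpha)$ with the following property. For all $n$, $d$ and $p$, every parameter space and prior, and every model satisfying (3.1), the $\mathbb P$-probability that the draw is regular and violates*

$$\Big\|\gamma-\frac b2\Big\|\le\Big(\frac12+\epsilon\Big)\|b\|+C\|b\|^2+C\sqrt{\frac pn} \tag{3.2}$$

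*is at most $\alpha$.*

*Proof.* See Appendix A.2.

When $f=g$, the left side of (3.2) is $\|m-\frac32\bar g\|$. The theorem then places $m$, to first order, in the ellipsoid whose diameter joins $\bar g$ to $2\bar g$.

Conditions (R1)-(R3) concern only the parameter that was drawn. If $|f|\le B$, it suffices to check (R2). Indeed, (R1) holds once $\kappa\ge B^3$. The EL multiplier $\lambda$ obeys $|\lambda|\le\kappa|\bar g|(1+B|\lambda|)$ (Owen 1990), which gives (R3) when $|\bar g|\le1/(3\kappa B)$. For larger $|\bar g|$, (3.2) is trivial after increasing $C$.

Some check on the sample is necessary. Take $g=\rho$, and a uniform prior on $8^n$ actions whose losses are independent fair coins. With high probability the draw has $\bar g=0$ and $\hat\Sigma=0$, although $m=1/2$.

The two constants in (1.1) have a simple heuristic explanation. If the prior is a point mass, then $Z(D)$ cancels the likelihood and $\bar g$ is centered at $m$. If instead $Z(D)$ is nearly constant, then given $\beta$ the density of $\bar g$ is roughly proportional to

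$$\exp\{-n\|\bar g-m\|^2/2\}\,\exp\{-n\|\bar g\|^2/2\},$$

which is centered at $m/2$. The likelihood pulls the sample moment toward zero exactly as strongly as the sampling distribution pulls it toward $m$. Theorem 3.1 says that these two cases are the extremes, however $Z$ depends on the data.

**Corollary 3.1.** *Consider any sequence of models satisfying (3.1) with a fixed $\kappa$. Suppose that the draw is regular with probability tending to one and that $|\bar g|\to0$ in probability. Fix $\epsilon>0$.*

*(i) If $f=g$, then*

$$(1-\epsilon)\|\bar g\|-O_{\mathbb P}(\sqrt{d/n})\le\|m\|\le(2+\epsilon)\|\bar g\|+O_{\mathbb P}(\sqrt{d/n}).$$

*(ii) If $h$ is a scalar statistic with sample standard deviation $\hat\sigma_h$, then*

$$|Ph-P_nh|/\hat\sigma_h\le(1+\epsilon)\|b\|+O_{\mathbb P}(\sqrt{d/n}).$$

*Proof.* Apply (3.2) with $\epsilon/2$. With probability tending to one, $C\|b\|^2\le\epsilon\|b\|/2$. Both parts now follow from the triangle inequality, using $|Ph-P_nh|\le\hat\sigma_h\|\gamma\|$ for (ii). Q.E.D.

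By part (i), the rate at which the true moments vanish under the posterior can be observed, down to the parametric rate. By part (ii), the fit statistic $\sqrt n\|b\|$ of the draw bounds the selection bias of any prespecified $t$-statistic computed at that draw.

We now return to classification, where $\beta=(\theta,r)$ and $g=\rho(W,\theta)-r$. Liao and Jiang (2011a) show that $L=\exp\{-nK(\hat R(\theta),r)\}$, where

$$K(x,r)=x\log\frac xr+(1-x)\log\frac{1-x}{1-r}.$$

We use this expression, extended by continuity to $x\in\{0,1\}$. Let $T_r(x)$ be the reflection of $r$ about $x$ on the logit scale:

$$\operatorname{logit}T_r(x)=2\operatorname{logit}x-\operatorname{logit}r,\qquad T_r(0)=0,\quad T_r(1)=1.$$

**Theorem 3.2.** *Take any class of actions, any $P$, any prior on $(\theta,r)$ with $r\in(0,1)$, and any $\epsilon\in(0,1)$. Let $\hat R_\pm$ be $\hat R(\theta)\pm\epsilon$ truncated to $[0,1]$. With $\mathbb P$-probability at least $1-12\log_2(3/\epsilon)\,e^{-n\epsilon^2/8}$,*

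$$\min\{\hat R_-,T_r(\hat R_-)\}\le R(\theta)\le\max\{\hat R_+,T_r(\hat R_+)\}. \tag{3.3}$$

*Proof.* See Appendix A.3.

Up to the margin $\epsilon$, and on the logit scale, the true risk exceeds the training risk by no more than the training risk exceeds the sampled $r$. Since the prior is arbitrary, the theorem also covers the conditional posterior given $r=r_0$, or given $r\le r_0$, for a fixed target $r_0$.

The next result concerns the procedure of drawing an action from $P_{EL}(\theta|r\le r_0,D)$. Write $\mathbb E_{r_0}$ for expectation over the data and that draw, and $p_{EL}(r|D)$ for the marginal posterior density of $r$.

**Corollary 3.2.** *Let the prior be the product of any $\pi(d\theta)$ and the uniform law on $(0,1)$, and let $n\ge2$. For a universal constant $C$ and every $r_0\in(0,1)$,*

$$\mathbb E_{r_0}\{R(\theta)-r_0\}_+\le\frac1{2n}\,E\,\frac{p_{EL}(r_0|D)}{P_{EL}(r\le r_0|D)}+\frac{C}{r_0(1-r_0)}\sqrt{\frac{\log n}n}. \tag{3.4}$$

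*Consequently, for $0<r_1<r_2<1$ and a constant $C'$ depending only on $r_1$ and $r_2$,*

$$\int_{r_1}^{r_2}\mathbb E_{r_0}\{R(\theta)-r_0\}_+\,dr_0\le\frac1{2n}\log\frac1{\pi(R\le r_1)}+C'\sqrt{\frac{\log n}n}. \tag{3.5}$$

*Proof.* See Appendix A.3.

Let $H=-\log\pi(R\le r_1)$. The standard PAC-Bayesian guarantee has order $\sqrt{H/n}$, while (3.5) has $H/n$ on average over targets. For $H=\sqrt n$ this improves $n^{-1/4}$ to $\sqrt{\log n/n}$.

Inequality (3.4) shows that risk control can fail only where the marginal posterior of $r$ rises steeply. This is consistent with the credit data analysis of Liao and Jiang (2011a), in which performance after variable selection deteriorated when the target was moved into the extreme lower tail. The ratio in (3.4) is a correction of Tweedie's type (Efron 2011), obtained here with no independence between actions. The benefit of averaging over a threshold is also exploited by the replicable learners of Bun et al. (2023).

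## 4 More General Moment Functions

A conditional moment restriction $E[\varepsilon(W,\beta)|X]=0$ contains infinitely many moments. They can be collected into $g=\varepsilon(W,\beta)k(X,\cdot)$, which takes values in the Hilbert space of a kernel $k$. In this setting it is usual to replace EL by a quadratic quasi-likelihood. The posterior based on maximum mean discrepancy (Chérief-Abdellatif and Alquier 2020) has the same form. For bounded moment functions we obtain a bound with no regularity check and no dependence on dimension.

**Theorem 4.1.** *Let $g$ take values in the unit ball of a separable Hilbert space with norm $|\cdot|$, and let $\tau>0$. Draw $\beta$ from the distribution proportional to $\exp\{-\tau n|\bar g(\beta)|^2/2\}\pi(d\beta)$. There are universal constants $C,c>0$ such that, for every parameter space, prior and $P$, and every $\epsilon\in(0,1)$,*

$$\mathbb P\big\{|m(\beta)|>(1+\tau)(|\bar g(\beta)|+\epsilon)\big\}\le C\log(2/\epsilon)\,e^{-cn\epsilon^2}.$$

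*Proof.* See Appendix A.4.

The standard scaling $\tau=1$ again gives the factor two. The guarantee weakens as $\tau\to\infty$, when sampling turns into minimization.

## 5 An Example Attaining the Bound

We show that every point of the ellipsoid occurs. Fix $d$ and vectors $x\ne0$ and $y$ in $\mathbb R^d$ with $|y-\frac32x|\le\frac12|x|$, or equivalently $|y-x|^2\le x^T(y-x)$. Put

$$u=\frac{y-x}{\sqrt{x^T(y-x)}},$$

with $u=0$ if $y=x$. Then $|u|\le1$ and $y=x+uu^Tx$.

Let $a_n>0$ satisfy $a_n\to0$ and $na_n^2\to\infty$. An observation consists of independent random signs $\xi_1,\dots,\xi_M$, where $M=8^n$, and a vector $\zeta$ of $d$ further independent signs. Put the uniform prior on $\beta\in\{1,\dots,M\}$, and let

$$g(W,\beta)=a_ny+u\,\xi_\beta+(I-uu^T)^{1/2}\zeta. \tag{5.1}$$

This moment function is uniformly bounded, and $m(\beta)=a_ny$ for every $\beta$.

**Theorem 5.1.** *In model (5.1), the EL-posterior draw satisfies $\bar g/a_n\to x$, $\hat\Sigma\to I$ and $\max_i|np_i-1|\to0$ in probability.*

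*Proof.* See Appendix A.5.

As $y$ ranges over the ball with diameter $[x,2x]$, the draws are regular and have the same first order sample mean and covariance. No smaller first order region based on these statistics is therefore valid.

The case $d=1$, $y=2x$ also separates sampling from maximization. With high probability some $\beta$ has $|\bar g|\le1/n$, so maximization hides essentially the whole violation. The posterior hides half of it.

## 6 Conclusion

We have determined, to first order, how much an EL-posterior can overfit. At a regular draw with small sample moments, the true violation lies between one and two times the observed violation, up to the sampling error of a fixed parameter. The size of the model and the choice of prior determine how well a draw fits the sample, but they cannot make that fit misleading by more than this factor. For classification, this answers the questions of Liao and Jiang (2011a) for sampled actions without either of their two assumptions.

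The results have limits. They concern posterior draws and do not cover averages of draws. They do not assert that a draw will be regular or will fit well, although both can be checked. The constant in Theorem 3.1 has not been made explicit, and the numerical constants in Theorem 3.2 have not been optimized.

## A Appendix

### A.1 An exchange inequality

Fix $\eta\in(0,1/2]$. Obtain $D'=(W_1',\dots,W_n')$ from $D$ by replacing each observation, independently with probability $\eta$, by a new draw from $P$. The pair $(D,D')$ is exchangeable. We write $P^*$ and $E^*$ for probability and expectation over $D'$ with $(\beta,D)$ held fixed. Let $P_n'$ be the empirical distribution of $D'$, and put

$$P_\eta=E^*P_n'=(1-\eta)P_n+\eta P,\qquad \bar g'=P_n'g .$$

Let $w(\beta,D)\ge0$ be any bounded weight, and put $Z(D)=\int w(\beta,D)\,\pi(d\beta)$. Let $Q_D=w(\cdot,D)\pi/Z(D)$, with $Q_D=0$ if $Z(D)=0$. Let $\mathbb P$ refer to $D$ and a draw from $Q_D$.

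**Lemma A.1.** *Let $\mathcal E(\beta,D,D')\ge0$ satisfy $E[\mathcal E\,|\,D']\le1$ for every fixed $\beta$, and put*

$$\Lambda=\mathcal E\,\frac{w(\beta,D')}{w(\beta,D)}.$$

*Let $A$ be a measurable set of pairs $(\beta,D)$ on which $w>0$ and $P^*(\Lambda<1/a_1)\le a_2$. Then $\mathbb P(A)\le\sqrt{2a_1}+2a_2$.*

*Proof.* Let $q(D)=Q_D\{\beta:(\beta,D)\in A\}$ and $\bar q=Eq(D)=\mathbb P(A)$. Given the set of retained indices and the retained observations, $D$ and $D'$ are i.i.d. Jensen's inequality therefore gives $E[q(D)q(D')]\ge\bar q^2$. Let $G=\{Z(D')\le Z(D)\}$. By exchangeability and $q\le1$,

$$E[q(D)1_G]\ge E[q(D)q(D')1_G]\ge\bar q^2/2. \tag{A.1}$$

Draw $\beta\sim Q_D$ independently of $D'$ given $D$. The left side of (A.1) is the probability of $A\cap G$. On $G$ we have $w(\beta,D')\pi(d\beta)/Z(D)\le Q_{D'}(d\beta)$ whenever $Z(D)>0$. Hence

$$E[\Lambda1_G]\le E\int\mathcal E(\beta,D,D')\,Q_{D'}(d\beta)\le1,$$

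where the last step conditions on $D'$. By Markov's inequality, $G\cap\{\Lambda\ge1/a_1\}$ has probability at most $a_1$. By hypothesis, $A\cap\{\Lambda<1/a_1\}$ has probability at most $a_2\bar q$. Thus $\bar q^2/2\le a_1+a_2\bar q$, which gives the claim. Q.E.D.

For a bounded function $\varphi$ of one observation, which may depend on $\beta$ but not on the data, define

$$\mathcal E_\varphi=\prod_{i=1}^n\frac{e^{\varphi(W_i)}}{(1-\eta)e^{\varphi(W_i')}+\eta Pe^{\varphi}}.$$

By exchangeability, $E[\mathcal E_\varphi|D']=1$. Since $\log(1+t)\le t$,

$$\frac1n\log\mathcal E_\varphi\ge(P_n-P_n')\varphi-\eta\,(P_n'e^{-\varphi}\,Pe^{\varphi}-1). \tag{A.2}$$

### A.2 Proof of Theorem 3.1

In this subsection, $C$ and $c$ denote positive constants depending only on $(\kappa,\alpha)$, while $C_\eta$ and $c_\eta$ may also depend on $\eta$. For a regular pair $(\beta,D)$, put

$$x=|\bar g|,\quad y=|\gamma|,\quad \omega=\|(P-P_n)ff^T\|_{op},\quad \delta=\sqrt{p/n},\quad z=x+\eta y+\delta .$$

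By (3.1), (R1) and (R2), the quantities $x$, $y$ and $\omega$ are at most $C$, and the norms $|\cdot|$ and $\|\cdot\|$ agree up to constant factors. Also $|\mu|\le Cx$ and $cx\le\|b\|\le Cx$.

The first lemma bounds the likelihood that a regular parameter loses under resampling.

**Lemma A.2.** *If $(\beta,D)$ is regular and $z\le c$, then with $P^*$-probability at least $1-\alpha/8$,*

$$\frac1n\log\frac{L(\beta,D)}{L(\beta,D')}\le\eta\,\mu^T\gamma+C(\eta^2y^2+\delta z+\omega z^2+z^{5/2}). \tag{A.3}$$

*The right side is at most $Cz^2$.*

*Proof.* We first treat $D$. The optimal weights have the form $np_i=1/(1+\lambda^Tg_i)$, where $g_i=g(W_i,\beta)$ and $\sum_ig_i/(1+\lambda^Tg_i)=0$. Following Owen (2001), let $\log_*$ equal $\log$ on $[1/\kappa,\infty)$ and equal its second order Taylor polynomial at $1/\kappa$ elsewhere. This function is concave, and $\log_*(1+t)\ge t-t^2/2-C|t|^3$ for all real $t$.

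By (R3), $\lambda$ is a stationary point, and hence a maximizer, of $\nu\mapsto P_n\log_*(1+\nu^Tg)$. Evaluating at $\hat\Sigma_g^{-1}\bar g$ and using (R1) gives

$$-\frac1n\log L(\beta,D)\ge\frac12\|b\|^2-Cx^3. \tag{A.4}$$

We next treat $D'$. Let $\Omega=P_\eta gg^T$, and let $\gamma_g$ be the first $d$ coordinates of $\gamma$. Then $\Omega\succeq I/(2\kappa)$ and $\|\Omega-\hat\Sigma_g\|_{op}\le x^2+\omega$. The $W_i'$ are independent under $P^*$, so

$$E^*|\bar g'-\bar g-\eta\gamma_g|^2\le P_\eta|g|^2/n\le C\delta^2 .$$

Put $\chi(t)=\min(t^2,1/z)$. This function vanishes at zero, is $2z^{-1/2}$-Lipschitz, and satisfies $0\le t^2-\chi(t)\le\sqrt z\,|t|^3$. With independent random signs $\sigma_i$, symmetrization and contraction (Ledoux and Talagrand 1991, Lemma 6.3 and Theorem 4.12) give

$$E^*\sup_{|v|=1}\big|(P_n'-P_\eta)\chi(v^Tg)\big|\le\frac C{\sqrt z}\,E^*\Big|\frac1n\sum_i\sigma_ig(W_i',\beta)\Big|\le\frac{C\delta}{\sqrt z}\le C\sqrt z .$$

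By Markov's inequality, with $P^*$-probability at least $1-\alpha/8$,

$$|\bar g'-\bar g-\eta\gamma_g|\le C\delta,\qquad P_n'\chi(v^Tg)\ge(1-C\sqrt z)\,v^T\Omega v\quad\text{for all unit }v. \tag{A.5}$$

Assume (A.5). Then $|\bar g'|\le C_1z$ for a constant $C_1$.

Let $F(\nu)=P_n'\log(1+\nu^Tg)$, with value $-\infty$ outside its domain. For $t>-1$ and $0<a\le1$,

$$\log(1+t)\le t-\tfrac12(1-a)\min(t^2,a^2).$$

This follows from $\log(1+t)\le t-t^2/2+t^3/3$ and the monotonicity of $t-\log(1+t)$ on each side of zero. Put $z_*=16\kappa C_1z$ and $a=z_*/\sqrt z$, so that $a\le1$ for small $z$. Then (A.5) yields

$$F(\nu)\le\nu^T\bar g'-\tfrac12(1-C\sqrt z)\,\nu^T\Omega\nu\qquad\text{for }|\nu|\le z_* .$$

For small $z$, the right side is at most $z_*C_1z-z_*^2/(8\kappa)<0=F(0)$ on the sphere $|\nu|=z_*$. So the concave function $F$ is maximized at a stationary point $\nu$ inside the ball. The weights $1/\{n(1+\nu^Tg(W_i',\beta))\}$ are then feasible for $D'$. Consequently

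$$\begin{aligned}-\frac1n\log L(\beta,D')&\le\max F\le\tfrac12(1+C\sqrt z)\,\bar g'^T\Omega^{-1}\bar g'\\&\le\tfrac12\bar g'^T\hat\Sigma_g^{-1}\bar g'+C(\omega+\sqrt z)z^2\\&\le\tfrac12\|b\|^2+\eta\mu^T\gamma+C(\eta^2y^2+\delta z)+C(\omega+\sqrt z)z^2 .\end{aligned}$$

Subtracting (A.4) proves (A.3). The last assertion follows from $|\mu|\le Cx$ and $\omega\le C$. Q.E.D.

We now choose $\mathcal E$. Let

$$\varphi_1(t)=-\max\{-1,\min(t,1)\},\qquad \varphi_2(t)=\min(t^2,1),\qquad\varphi_3=-\varphi_2 .$$

On the lattice $\mathcal N=n^{-1/2}\mathbb Z^p$, the weights $\varpi_\nu=3^{-p}\,2^{-\sqrt n\,|\nu|_1}$ sum to one, where $|\cdot|_1$ is the $\ell_1$ norm. Define

$$\mathcal E=\frac13\sum_{k=1}^3\sum_{\nu\in\mathcal N}\varpi_\nu\,\mathcal E_{\varphi_k(\nu^Tf)} .$$

Then $E[\mathcal E|D']=1$. The second lemma shows that $\mathcal E$ is large when the sample misrepresents the first two moments of $f$.

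**Lemma A.3.** *Let $(\beta,D)$ be regular, let $\delta\le1$, and let $\nu\in\mathbb R^p$ satisfy $|\nu|\le1$. Each of the following holds with $P^*$-probability at least $1-\alpha/8$:*

$$\frac1n\log\mathcal E\ge\eta\big\{(2-\eta)\nu^T\gamma-\nu^T\hat\Sigma\nu-C(\omega+y+|\nu|)|\nu|^2\big\}-C\delta(y+|\nu|+\delta), \tag{A.6}$$

$$\frac1n\log\mathcal E\ge c\eta\,\omega^3-C\delta. \tag{A.7}$$

*Proof.* First take $\nu\in\mathcal N$ with $|\nu|\le2$, and let $\varphi=\varphi_k(\nu^Tf)$. Put

$$M_j=\iint|\varphi(w')-\varphi(w)|^j\,P_\eta(dw)P(dw').$$

Take expectations in (A.2), and use $e^t\le1+t+t^2/2+2|t|^3$ for $|t|\le2$. This gives

$$E^*\frac1n\log\mathcal E_\varphi\ge\eta\big\{(2-\eta)(P_n-P)\varphi-\tfrac12M_2-2M_3\big\}.$$

The logarithm of the $i$th factor of $\mathcal E_\varphi$ is a 1-Lipschitz function of $\varphi(W_i')$. Since $|\varphi_k(t)|\le|t|$, the $P^*$-variance of $\log\mathcal E_\varphi$ is at most $nP_\eta\varphi^2\le Cn|\nu|^2$. Also $n^{-1}\log(3/\varpi_\nu)\le C\delta^2+\delta|\nu|$. By Chebyshev's inequality, with $P^*$-probability at least $1-\alpha/8$,

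$$\frac1n\log\mathcal E\ge\eta\big\{(2-\eta)(P_n-P)\varphi-\tfrac12M_2-2M_3\big\}-C\delta(|\nu|+\delta). \tag{A.8}$$

Take $k=1$. The function $\varphi_1$ is 1-Lipschitz and $|\varphi_1(t)+t|\le|t|^3$. The first and second moments of $f$ under $P$ and $P_\eta$ differ from those under $P_n$ by at most $y$ and $\omega$, respectively. Therefore

$$(P_n-P)\varphi\ge\nu^T\gamma-C|\nu|^3,\qquad M_2\le2\nu^T\hat\Sigma\nu+C(\omega+y)|\nu|^2,\qquad M_3\le C|\nu|^3 .$$

This gives (A.6) on the lattice. Every $\nu$ lies within $\delta$ of the lattice, and rounding changes the bound by at most $C\delta(y+|\nu|+\delta)$. Hence (A.6) holds in general.

For (A.7), choose a unit vector $v$ and a sign such that $\pm(P_n-P)(v^Tf)^2=\omega$. Take the corresponding $k\in\{2,3\}$, and let $\nu$ be a lattice point within $\delta$ of $tv$, where $0\le t\le1$. For real $s$ we have $|\varphi_2(s)-s^2|\le|s|^3$ and $\varphi_2(s)^2\le|s|^3$. Therefore

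$$(P_n-P)\varphi\ge t^2\omega-C(t^3+\delta),\qquad M_2+M_3\le C(t^3+\delta).$$

Taking $t$ to be a small constant multiple of $\omega$ in (A.8) proves (A.7). Q.E.D.

**Proof of Theorem 3.1.** Apply Lemma A.1 with $w=L$ and the above $\mathcal E$. Let $A$ be the set of all pairs with $L>0$ and $P^*(\Lambda<8/\alpha^2)\le\alpha/4$. Then $\mathbb P(A)\le\alpha$. We show that every regular pair outside $A$ satisfies (3.2), provided $\eta$ is small enough in terms of $(\kappa,\epsilon,\alpha)$.

Put $s=x+\delta$. If $s$ exceeds a threshold $c_\eta$, then (3.2) holds with a large constant, because its left side is bounded. We may therefore assume that $s\le c_\eta$, with $c_\eta$ as small as we wish. Since $y\le C$ and $\eta$ is small, Lemma A.2 applies.

Outside $A$, the event $\{\Lambda<8/\alpha^2\}$ has $P^*$-probability greater than $\alpha/4$. It therefore meets the intersection of (A.3) with any one event from Lemma A.3. Since $1/n\le\delta^2$, the right side of (A.6), for each $|\nu|\le1$, is at most the right side of (A.3) plus $C\delta^2$. The same is true of the right side of (A.7). We use this comparison three times.

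*Step 1.* Take $\nu=c\gamma$ in (A.6), with $c$ small enough that the term in braces is at least $cy^2$. We obtain

$$c\eta y^2\le Cz^2+C\delta(y+\delta)\le C(s^2+sy+\eta^2y^2).$$

For small $\eta$ the last term can be absorbed on the left. Hence $y\le Cs/\eta$ and $z\le Cs$.

*Step 2.* From (A.7) we get $c\eta\omega^3\le Cz^2+C\delta\le Cs$. Hence $\omega\le C_\eta s^{1/3}$.

*Step 3.* Take $\nu=\hat\Sigma^{-1}\gamma$ in (A.6). By Step 1, $|\nu|\le C_\eta s\le1$. Dividing by $\eta$ and using both steps gives

$$\|\gamma\|^2-\mu^T\gamma\le C\eta\|\gamma\|^2+C_\eta(\delta s+s^{7/3}).$$

Since $s^2\le C(\|b\|^2+\delta^2)$, the last term is at most $\eta\|b\|^2+C_\eta\delta^2$ when $c_\eta$ is small.

Finally let $U=\|\gamma-b/2\|$. Then $U^2=\|\gamma\|^2-\mu^T\gamma+\|b\|^2/4$ and $\|\gamma\|^2\le2U^2+\|b\|^2/2$. It follows that

$$(1-C\eta)U^2\le(\tfrac14+C\eta)\|b\|^2+C_\eta\delta^2 .$$

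For small enough $\eta$ this gives $U\le(\frac12+\epsilon)\|b\|+C_\eta\delta$. Q.E.D.

### A.3 Proofs of Theorem 3.2 and Corollary 3.2

Write $S=n\hat R(\theta)$, and let $S'$ be the corresponding count for $D'$.

**Lemma A.4.** *Suppose that the weight of $\beta=(\theta,r)$ is a bounded positive function $w(S)$, which may depend on $\beta$, with*

$$\log\frac{w(s+1)}{w(s)}\ge-\Big(\operatorname{logit}\frac{s+1}n-\operatorname{logit}r\Big)_+,\qquad0\le s\le n-2. \tag{A.9}$$

*Then the upper bound in (3.3) fails with probability at most $6\log_2(3/\epsilon)e^{-n\epsilon^2/8}$.*

*Proof.* The stated bound exceeds one if $n\epsilon<12$, so assume $n\epsilon\ge12$. If $R\in\{0,1\}$, then $\hat R=R$ almost surely, so we need only consider $0<R<1$. Put $t=\hat R+\epsilon$. Failure means that $t<1$ and

$$\operatorname{logit}R>\operatorname{logit}t+(\operatorname{logit}t-\operatorname{logit}r)_+ . \tag{A.10}$$

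In particular $\epsilon<R-\hat R\le1$. Partition the failure set according to the integer $j$ for which $\epsilon/3<2^{-j}(R-\hat R)\le2\epsilon/3$. Then $1\le j<\log_2(3/\epsilon)$. Fix one part, and set $\eta=2^{-j}$.

Let $B_u$ be the Binomial$(n,u)$ mass function. Let $\mathsf k(s,s')$ be the transition probability from $S$ to $S'$, which is reversible with respect to $B_R$. We have

$$(n+1)\int_0^1B_u(s)\,du=1,\qquad\sum_sB_u(s)\mathsf k(s,s')=B_{(1-\eta)u+\eta R}(s').$$

Integrating the second identity over $u$ gives $\sum_s\mathsf k(s,s')\le1/(1-\eta)$. Set $\mathcal E=(1-\eta)B_R(S')/B_R(S)$, with $\mathcal E=1$ if $R\in\{0,1\}$. By reversibility,

$$E[\mathcal E|D']=(1-\eta)\sum_s\mathsf k(s,S')\le1 .$$

Under $P^*$, the increment $k=S'-S$ has mean $n\eta(R-\hat R)$. By Hoeffding's inequality, $n\epsilon/12\le k\le11n\epsilon/12$ except with probability $2e^{-n\epsilon^2/8}$. On this event take $S\le s<S'$, and put $x=(s+1)/n<t$. Then $B_R(s+1)/B_R(s)\ge\exp(\operatorname{logit}R-\operatorname{logit}x)$. By (A.9) and (A.10),

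$$\log\frac{w(s+1)B_R(s+1)}{w(s)B_R(s)}\ge\operatorname{logit}t-\operatorname{logit}x\ge4(t-x).$$

The sum of the right side over $s$ is $4k\{\epsilon-(k+1)/(2n)\}$. This is increasing over the stated range of $k$, and is at least $n\epsilon^2/4$ at $k=n\epsilon/12$. Thus $\Lambda\ge\frac12e^{n\epsilon^2/4}$.

Lemma A.1, with $a_1=2e^{-n\epsilon^2/4}$ and $a_2=2e^{-n\epsilon^2/8}$, bounds the probability of this part by $6e^{-n\epsilon^2/8}$. Summing over $j$ completes the proof. Q.E.D.

**Proof of Theorem 3.2.** Since $\partial_xK(x,r)=\operatorname{logit}x-\operatorname{logit}r$, the weight $e^{-nK(S/n,r)}$ satisfies (A.9). This gives the upper bound. The lower bound follows on replacing $(\rho,r)$ by $(1-\rho,1-r)$. Q.E.D.

**Proof of Corollary 3.2.** Given $r\le r_0$, the action has weight $w_{r_0}(\hat R)$, where $w_{r_0}(x)=\int_0^{r_0}e^{-nK(x,r)}dr$. Let $K_+(x,r_0)=K(x,r_0)1\{x>r_0\}$. The function $r\mapsto e^{-K(x,r)}$ is nonnegative and concave, with supremum $e^{-K_+(x,r_0)}$ on $(0,r_0]$. Comparing it with a tent function gives

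$$\frac{r_0}{n+1}\,e^{-nK_+(x,r_0)}\le w_{r_0}(x)\le r_0\,e^{-nK_+(x,r_0)}. \tag{A.11}$$

The weight $e^{-nK_+}$ satisfies (A.9) with $r=r_0$. By (A.11), passing from it to $w_{r_0}$ multiplies probabilities by at most $n+1$.

Take $\epsilon=5\sqrt{\log n/n}$. We may assume $\epsilon<1$, since otherwise (3.4) is trivial. By Lemma A.4, $R\le\max\{\hat R_+,T_{r_0}(\hat R_+)\}$ except with probability $C/n$.

Put $v=r_0(1-r_0)$ and $k=1-2r_0$. For $t=r_0+vz\in[r_0,1]$, direct calculation gives

$$t-r_0\le T_{r_0}(t)-r_0=\frac{vz(2+kz)}{1+vz^2}\le\frac z2 .$$

The last inequality holds because $1+vz^2-2v(2+kz)=v(z-k)^2+(1-v)k^2$. For $t\le r_0$ we have $T_{r_0}(t)\le t\le r_0$. Hence

$$\mathbb E_{r_0}(R-r_0)_+\le\frac{\mathbb E_{r_0}(\hat R-r_0)_++\epsilon}{2v}+\frac Cn . \tag{A.12}$$

By convexity, $K(x,r)\ge K(x,r_0)+(x-r_0)(r_0-r)/v$. Integrating over $r\le r_0$ shows that

$$\frac{n(x-r_0)_+}v\le\frac{e^{-nK(x,r_0)}}{w_{r_0}(x)} .$$

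At $x=\hat R$, the mean of the right side under $P_{EL}(\theta|r\le r_0,D)$ is $p_{EL}(r_0|D)/P_{EL}(r\le r_0|D)$. Together with (A.12), this proves (3.4).

That ratio is the derivative in $r_0$ of $\log Z_{r_0}$, where $Z_{r_0}=\int w_{r_0}(\hat R)\,d\pi\le1$. Its integral over $[r_1,r_2]$ is therefore at most $-\log Z_{r_1}$. If $R(\theta)\le r_1$, Chernoff's bound gives $\Pr\{nK_+(\hat R,r_1)>u\}\le e^{-u}$, so $E\,nK_+(\hat R,r_1)\le1$. Restrict the integral defining $Z_{r_1}$ to such $\theta$, and apply (A.11) and Jensen's inequality. This gives

$$-E\log Z_{r_1}\le\log\frac1{\pi(R\le r_1)}+\log\frac{n+1}{r_1}+1,$$

and (3.5) follows. Q.E.D.

### A.4 Proof of Theorem 4.1

We use Bernstein's inequality in Hilbert space (Pinelis 1994). If $X_i$ are independent and centered, with $|X_i|\le B$ and $\sum_iE|X_i|^2\le V$, then

$$\Pr\Big(\Big|\sum_iX_i\Big|\ge t\Big)\le2\exp\Big\{-\frac{t^2}{2V+2Bt/3}\Big\}.$$

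Only parameters with $|m|>(1+\tau)\epsilon$ matter, and for the others we take $\mathcal E=1$. Define the following quantities, which do not depend on the data:

$$v=\frac m{|m|},\qquad a_0=\frac{|m|}{1+\tau}-\epsilon,\qquad\nu=\tau a_0+\frac{(1+\tau)\epsilon}2\in(0,1],\qquad\varphi=-\nu\langle v,g\rangle .$$

On the event in the theorem, $a=\langle v,\bar g\rangle$ is less than $a_0$. So $y=|m|-a$ satisfies $\epsilon<y\le2$ and $y>\nu+\epsilon/2$.

Put $\zeta=\epsilon/4$. Partition the event according to the value $\eta=2^{-j}$ for which $\zeta/2<\eta y\le\zeta$. Then $\zeta/4<\eta<1/4$, so there are at most $\log_2(16/\epsilon)$ parts. Fix one part and take $\mathcal E=\mathcal E_\varphi$.

Since $(1-\eta)y\ge\nu$, Hoeffding's lemma gives

$$P_\eta e^{-\varphi}\,Pe^{\varphi}\le\exp\{-\nu(1-\eta)y+\nu^2\}\le1 .$$

Thus $\eta(P_n'e^{-\varphi}Pe^\varphi-1)$ has nonpositive $P^*$-mean. It is an average of independent terms, each lying in an interval of length $\eta(e^{2\nu}-1)\le7\zeta$. By Hoeffding's inequality it is at most $\zeta^2/8$, except with probability $e^{-cn\zeta^2}$.

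Let $\xi=\bar g'-(1-\eta)\bar g-\eta m$. Bernstein's inequality with $B=2$ and $V=4\eta n$ shows that $|\xi|\le\sqrt\eta\,\zeta/4$, except with probability $2e^{-n\zeta^2/160}$.

Assume both bounds. Then $\Delta=\langle v,\bar g'-\bar g\rangle=\eta y+\langle v,\xi\rangle$ lies in $[\zeta/4,2\zeta]$. For the components orthogonal to $v$, convexity gives

$$|\bar g'_\perp|^2=|(1-\eta)\bar g_\perp+\xi_\perp|^2\le|\bar g_\perp|^2+|\xi|^2/\eta .$$

Hence $|\bar g'|^2-|\bar g|^2\le2a\Delta+\Delta^2+\zeta^2/16$. Using (A.2) and $\nu-\tau a\ge2(1+\tau)\zeta$, we obtain

$$\frac1n\log\Lambda\ge\Delta\Big(\nu-\tau a-\frac{\tau\Delta}2\Big)-\frac{\tau\zeta^2}{32}-\frac{\zeta^2}8\ge\frac{(2+\tau)\zeta^2}4-\frac{\tau\zeta^2}{32}-\frac{\zeta^2}8\ge\frac{\zeta^2}4 .$$

Lemma A.1 bounds the probability of this part by $Ce^{-cn\epsilon^2}$. Summing over the parts proves the theorem. Q.E.D.

### A.5 Proof of Theorem 5.1

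Given the observed vectors $\zeta_1,\dots,\zeta_n$, the likelihood depends on $\beta$ only through the pattern $\sigma\in\{-1,1\}^n$ of the $n$ observed values of $\xi_\beta$. The number of parameters with a given pattern is binomial with mean $4^n$. By Chebyshev's inequality and a union bound, all $2^n$ counts are within a factor two of $4^n$ with probability tending to one. Posterior probabilities are then within a factor four of those under a uniform prior on $\sigma$, so it suffices to treat that prior.

We may condition on sequences with $\bar\zeta=o(a_n)$ and $P_n\zeta\zeta^T\to I$. By Hoeffding's inequality, the patterns with $|\bar\sigma|>\sqrt{a_n}$ or $|n^{-1}\sum_i\sigma_i\zeta_i|>\sqrt{a_n}$ have prior mass at most $Ce^{-cna_n}$. Since $L\le1$, they are negligible on the exponential scale $na_n^2$.

Uniformly over the remaining patterns, $\bar g\to0$ and $\hat\Sigma\to I$. As $g$ is bounded, zero is then interior to the convex hull of the $g_i$, and the EL multiplier is $O(|\bar g|)$. Taylor expansion (Owen 1990) gives, uniformly over these patterns,

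$$\max_i|np_i-1|\to0,\qquad-\log L=\tfrac12n|\bar g|^2\{1+o(1)\}.$$

Put $s=\bar\sigma/a_n$, so that $\bar g/a_n=y+us+o(1)$. Under the uniform prior, $s$ satisfies a large deviation principle with speed $na_n^2$ and rate function $s^2/2$ (Dembo and Zeitouni 1998, Theorem 3.7.1). By Laplace's method, the posterior of $s$ concentrates at the unique minimizer of $s^2+|y+us|^2$. Since $y=x+uu^Tx$, this minimizer is

$$s=-\frac{u^Ty}{1+|u|^2}=-u^Tx .$$

Therefore $\bar g/a_n\to y-uu^Tx=x$. Q.E.D.

## References

[1] AMINIAN, G., BU, Y., TONI, L., RODRIGUES, M. and WORNELL, G. (2021). An exact characterization of the generalization error for the Gibbs algorithm. *Advances in Neural Information Processing Systems*. **34**.

[2] ANDREWS, I. and MIKUSHEVA, A. (2022). Optimal decision rules for weak GMM. *Econometrica*. **90** 715-748.

[3] BUN, M., GABOARDI, M., HOPKINS, M., IMPAGLIAZZO, R., LEI, R., PITASSI, T., SIVAKUMAR, S. and SORRELL, J. (2023). Stability is stable: connections between replicability, privacy, and adaptive generalization. *ACM Symposium on Theory of Computing*.

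[4] CATONI, O. (2007). *PAC-Bayesian Supervised Classification*. Institute of Mathematical Statistics.

[5] CHEN, X., CHRISTENSEN, T. and TAMER, E. (2018). Monte Carlo confidence sets for identified sets. *Econometrica*. **86** 1965-2018.

[6] CHÉRIEF-ABDELLATIF, B.-E. and ALQUIER, P. (2020). MMD-Bayes: robust Bayesian estimation via maximum mean discrepancy. *Proceedings of Machine Learning Research*. **118**.

[7] CHERNOZHUKOV, V. and HONG, H. (2003). An MCMC approach to classical estimation. *Journal of Econometrics*. **115** 293-346.

[8] CHIB, S., SHIN, M. and SIMONI, A. (2018). Bayesian estimation and comparison of moment condition models. *Journal of the American Statistical Association*. **113** 1656-1668.

[9] DEMBO, A. and ZEITOUNI, O. (1998). *Large Deviations Techniques and Applications*, 2nd ed. Springer.

[10] DZIUGAITE, G. K. and ROY, D. (2018). Data-dependent PAC-Bayes priors via differential privacy. *Advances in Neural Information Processing Systems*. **31**.

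[11] EFRON, B. (2011). Tweedie's formula and selection bias. *Journal of the American Statistical Association*. **106** 1602-1614.

[12] KATO, K. (2013). Quasi-Bayesian analysis of nonparametric instrumental variables models. *The Annals of Statistics*. **41** 2359-2390.

[13] LANGFORD, J. and McALLESTER, D. (2004). Computable shell decomposition bounds. *Journal of Machine Learning Research*. **5** 529-547.

[14] LEDOUX, M. and TALAGRAND, M. (1991). *Probability in Banach Spaces*. Springer.

[15] LEVER, G., LAVIOLETTE, F. and SHAWE-TAYLOR, J. (2013). Tighter PAC-Bayes bounds through distribution-dependent priors. *Theoretical Computer Science*. **473** 4-28.

[16] LIAO, Y. and JIANG, W. (2010). Bayesian analysis in moment inequality models. *The Annals of Statistics*. **38** 275-316.

[17] LIAO, Y. and JIANG, W. (2011a). Risk performance of classification decisions: a framework for posterior inference based on empirical likelihood. *Manuscript*.

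[18] LIAO, Y. and JIANG, W. (2011b). Posterior consistency of nonparametric conditional moment restricted models. *The Annals of Statistics*. **39** 3003-3031.

[19] MAURER, A. (2025). Generalization of the Gibbs algorithm with high probability at low temperatures. arXiv:2502.11071.

[20] MAURER, A., MIRZAEI, E. and PONTIL, M. (2026). Generalization of Gibbs and Langevin Monte Carlo algorithms in the interpolation regime. *International Conference on Machine Learning*. arXiv:2510.06028.

[21] McALLESTER, D. (1999). PAC-Bayesian model averaging. *Conference on Computational Learning Theory*. 164-170.

[22] MURRAY, I., GHAHRAMANI, Z. and MacKAY, D. (2006). MCMC for doubly-intractable distributions. *Conference on Uncertainty in Artificial Intelligence*. 359-366.

[23] OWEN, A. (1990). Empirical likelihood ratio confidence regions. *The Annals of Statistics*. **18** 90-120.

[24] OWEN, A. (2001). *Empirical Likelihood*. Chapman and Hall.

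[25] PINELIS, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *The Annals of Probability*. **22** 1679-1706.

[26] STEIN, C. (1986). *Approximate Computation of Expectations*. Institute of Mathematical Statistics.
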